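# THE OPTIMAL SAMPLE COMPLEXITY OF LONG, UNSTABLE CHAINS OF THOUGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chain-of-thought (CoT) lets a Transformer learn a task in context one step at a time. The theorem of Yang, Li & Wipf (2025) to this effect treats the number of steps $k$ as a constant, because its sample bound grows exponentially with $k$. We replace that bound by $O((\mathcal C+\log(1/\delta))/\epsilon)$, where $\mathcal C$ is an explicit function of the Kolmogorov widths of the feature maps. No stability assumption is made, so the chain may amplify errors exponentially. The learner runs in polynomial time and can be expressed by a Transformer. For every kernel of rank at least two, a matching lower bound holds up to universal constants for chains with a residual connection. In the original model, provided a step can double a coordinate, the sample complexity is polynomial in $k$ if and only if the widths decay at a stretched-exponential rate. For the softmax kernel in any fixed dimension $d\ge4$, it is $\tilde\Theta(k^{d+1}/\epsilon)$.

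## 1 Introduction

A worked solution teaches more than a final answer, since each of its lines is an example of a simpler rule. CoT prompting (Wei et al., 2022) gives such solutions to a language model. Yang, Li & Wipf (2025), henceforth YLW, explained the benefit with a theorem: if each of $k$ reasoning steps can be learned efficiently by kernel gradient descent, then a Transformer can learn their composition efficiently in context.

Their analysis asks each step for mean squared error $\epsilon/c_k$, where $c_k$ is exponential in $k$. They point out that the result therefore does not extend to growing $k$. The underlying amplification is real, since a chain that doubles a number at every step also doubles every earlier error. This leads to our question:

*When a chain amplifies errors exponentially, how many demonstrations does it take to learn it?*

**Problem Setup.** The learner receives $N$ independent chains $(z_0,\dots,z_k)$ and must predict $z_k$ from a fresh $z_0$ under squared loss. Each step is a Lipschitz map that is linear in known features, possibly infinitely many. The input distribution is arbitrary. (Section 2)

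### 1.1 Contributions

**Main Results.** Informally, we prove the following.

1. The cost of a step is the number of feature directions that remain visible after amplification by the later steps. A polynomial-time learner, expressible by a Transformer, pays essentially the sum of these costs. (Section 3)
2. This cost is necessary, kernel by kernel. It determines which kernels allow long chains to be learned from polynomially many demonstrations. (Section 4)

The table lists some consequences. It assumes a fixed feature map on $[-1,1]^d$, a fixed confidence, and a step class with Lipschitz constant $\ell>1$. In every row, the bound of [YLW, Theorem 3] is $\Omega((2\ell^2)^k/\epsilon)$.

| Features | Demonstrations that suffice here |
|---|---|
| Any bounded features | $O(\ell^{2k}/\epsilon)$ |
| Widths $O(n^{-\beta})$ | $O(\ell^{2k/(1+2\beta)}/\epsilon)$ |
| Softmax kernel | $O\big(k^{d+1}/(\epsilon\log^d k)\big)$, optimal up to a factor $\log k$ for $d\ge4$ |
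| $K\ge2$ independent features (an elementary case) | $O(kK/\epsilon)$ |

The gain comes from separating two kinds of error. On a few inputs, a learned step is badly wrong. Amplification is irrelevant for these inputs, because the final loss is bounded. On all other inputs, the step can be far more accurate than its mean squared error suggests. Lemma 2 quantifies this split for every data set, and the lower bounds show that it loses nothing.

### 1.2 Related Work

Results since YLW fall mainly into two groups.

**1) Exact prediction of steps.** In the autoregressive model of Joshi et al. (2025), Hanneke et al. (2026) removed the dependence on chain length, and Z. Li (2026) obtained the optimal rate; see also Altabaa et al. (2026). These bounds require finite VC or DS dimension. A norm ball over infinitely many independent features has infinite DS dimension, so they do not cover it.

**2) Propagation of approximate steps.** Y. Zhang et al. (2026) determine the exact factor by which a chain amplifies a given one-step error. D. Li et al. (2026) bound it by products of Jacobian norms. Both factors are exponential for expanding steps. In imitation learning, polynomial guarantees use stability (Tu et al., 2022; Pfrommer et al., 2022), and Simchowitz et al. (2025) prove exponential lower bounds. The latter also observe that rare, large errors do not fit their compounding construction.

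We know of no earlier matching sample bounds for expanding chains of kernel steps, but several of our tools have precedents.

- Belkin (2018) showed that smooth radial kernels have polylogarithmic fat-shattering dimension. Covering each step with the estimates of Kühn (2011) is another route to a polynomial bound for the Gaussian kernel, but it loses a factor $k$.
- Mendelson & Schechtman (2004) relate shattering by linear functionals to widths.
- Leave-one-out analysis of ridge regression is classical (T. Zhang, 2003; Mourtada & Rosasco, 2022). Its conversion to a high-probability bound is due to Aden-Ali et al. (2023).
- Attention as multiplication by a kernel matrix is taken from Cheng et al. (2024) and YLW.
- The lower bounds use the rare-input argument of Ehrenfeucht et al. (1989), iterated folding maps as in Telgarsky (2016), and the trapdoor method of Kearns & Valiant (1994).

## 2 Preliminaries

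**Chains and Steps.** A demonstration is a tuple $(z_0,\dots,z_k)$, where $z_i$ lies in a closed box $\mathcal Z_i\subseteq\mathbb R^{d_i}$. Answers are scaled so that $\mathcal Z_k$ has diameter at most $2$. Let $\Pi_i$ denote coordinatewise clipping to $\mathcal Z_i$.

Step $i$ has a bounded feature map $\phi_i$ from $\mathcal Z_{i-1}$ to a separable Hilbert space. Its kernel is $\kappa_i(z,z')=\langle\phi_i(z),\phi_i(z')\rangle$, and its hypothesis class is

$$\mathcal H_i=\{g_i+W\phi_i: W\in\mathcal W_i\}.$$

Here $g_i$ is a known map, such as a residual connection, and $\mathcal W_i$ is closed and convex. We fix $F_i,\ell_i>0$ such that $\|W\|_F\le F_i$ on $\mathcal W_i$ and every member of $\mathcal H_i$ is $\ell_i$-Lipschitz. The *gain* after step $i$ is $a_i=\ell_{i+1}\cdots\ell_k$, with $a_k=1$.

The *standard case* is that of YLW: $g_i=0$, and $\mathcal W_i$ is the operator-norm ball of radius $B$. There we take $F_i=B\sqrt{d_i}$ and $\ell_i=B\operatorname{Lip}(\phi_i)$.

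**Learnability.** A distribution of demonstrations has *defect at most $\eta$* if there are $f_i\in\mathcal H_i$ and $\eta_i\ge0$ with

$$\|z_i-f_i(z_{i-1})\|\le\eta_i\ \text{ almost surely},\qquad \sum_i a_i\eta_i\le\eta .$$

It is *realizable* if $\eta=0$. The hypothesis of [YLW, Theorem 3] implies realizability. Indeed, if predictors in $\mathcal H_i$ learn step $i$ to every accuracy, then its risk has infimum zero. This risk is convex and continuous, so it attains its infimum on the weakly compact set $\mathcal W_i$.

Write $\operatorname{err}(h)=\mathbb E\|h(z_0)-z_k\|^2$. A *task* $\mathcal P$ is a family of distributions. Its sample complexity $N^*(\mathcal P,\epsilon,\delta)$ is the least $N$ with which some learner, efficient or not, reaches error at most $\epsilon$ with probability $1-\delta$ on every member of $\mathcal P$.

**Transformers.** Each demonstration occupies one token $e^{(j)}$, and the query is token $N+1$. Tokens also carry their position and some scratch coordinates. A layer applies

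$$e\leftarrow e+W_V\sum_{j\le N}e^{(j)}\,\sigma(W_Ke^{(j)},W_Qe)$$

to every token, where $\sigma$ is one of the $\kappa_i$ or the constant $1$. It then applies a token-wise module of constant depth. We allow this module affine maps, ReLU, products and quotients, with $a/0=0$. These are exact versions of the primitives in Akyürek et al. (2023).

**Our Complexity Measure.** The Kolmogorov width of a feature map is

$$w_\phi(n)=\inf_{\dim V\le n}\ \sup_z\ \operatorname{dist}(\phi(z),V),$$

where $V$ ranges over linear subspaces. We abbreviate $w_i=w_{\phi_i}$.

**Definition 1** (Chain Dimension). *The dimension of $\phi$ at gain $A$, and the dimension of the chain, are*

$$D_\phi(A)=\min_{n\ge0}\big\{n+A^2w_\phi(n)^2\big\},\qquad 
\mathcal C=\min_{n_1,\dots,n_k\ge0}\Big\{\sum_{i}n_i+\Big(\sum_{i}a_iF_i\,w_i(n_i)\Big)^2\Big\}.$$

The function $D_\phi$ is nondecreasing, and $D_\phi(cA)\le c^2D_\phi(A)$ for $c\ge1$.

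## 3 Improved Learnability for Long Chains

We define the learner (Sec 3.1), express it as a Transformer (Sec 3.2), and bound its error (Sec 3.3). Proofs are in Appendix A.

### 3.1 A Learning Algorithm for Unstable Chains

Fix $n_1,\dots,n_k$ attaining $\mathcal C$, and set

$$\omega_i=w_i(n_i)+\frac1{k\,a_iF_i},\qquad \lambda_i=4\omega_i^2. \tag{1}$$

These parameters depend on neither the distribution nor the sample size. Upper bounds on the widths may be used in place of the widths throughout.

> **Algorithm 1: Step-by-Step Ridge Regression**
>
> **Input:** $N=2m$ demonstrations.
>
> For a prefix length $t$ and each step $i$, let $h_i^{(t)}=g_i+\hat W\phi_i$, where $\hat W$ minimizes
> $$\sum_{j\le t}\big\|(g_i+W\phi_i)(z_{i-1}^{(j)})-z_i^{(j)}\big\|^2+\lambda_i\|W\|_F^2\quad\text{over }W\in\mathcal W_i .$$
> Let $h^{(t)}=\Pi_k h_k^{(t)}\circ\cdots\circ\Pi_1h_1^{(t)}$.
>
> **Output:** $\bar h=\frac1m\sum_{t=m}^{2m-1}h^{(t)}$.

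The final average serves only to obtain the optimal dependence on $\delta$.

### 3.2 Expressiveness of Transformers

**Lemma 1** (Transformers Express Algorithm 1). *Suppose each $g_i$ is affine and each $\mathcal W_i$ is a ball around zero in the operator or Frobenius norm. On realizable demonstrations, a Transformer with embedding size $O(\sum_i d_i)$ computes $h^{(N)}$ at the query with depth $O(kN)$, and computes $\bar h$ with depth $O(kN^2)$. Both therefore take polynomially many arithmetic operations and kernel evaluations.*

The embedding size is that of YLW up to a constant factor. The construction replaces gradient descent by conjugate gradients. Some such change is needed: with step sizes fixed in advance, the YLW algorithm can require more than $2^k/3$ iterations even for scalar linear steps, whatever the sample size (Appendix A.1).

### 3.3 Effects of Error Amplification

The following statement about a single step is deterministic.

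**Lemma 2** (Few Large Errors). *Fix a step $i$ and $t$ demonstrations satisfying $\|z_i^{(j)}-f_i(z_{i-1}^{(j)})\|\le\eta_i$ for some $f_i\in\mathcal H_i$. Let $h_i^{-j}$ be the ridge predictor fitted without demonstration $j$. There is a set $E_i$ of at most $4n_i$ indices such that*

$$\sum_{j\notin E_i}\big\|h_i^{-j}(z_{i-1}^{(j)})-z_i^{(j)}\big\|^2\le 16F_i^2\omega_i^2+4t\eta_i^2 .$$

The bound on the number of exceptions does not grow with $t$. In the realizable case, neither does the bound on the total error elsewhere. Only this second quantity gets multiplied by the gain.

**Theorem 3** (Learnability of Long Chains). *For every $k$ and every distribution with defect at most $\eta$,*

$$\mathbb E\operatorname{err}(h^{(N)})\le\frac{48(\mathcal C+1)}{N+1}+12\eta^2,$$

*and with probability at least $1-\delta$,*

$$\operatorname{err}(\bar h)\le\frac{300\,\big(\mathcal C+\log(6/\delta)\big)}{N}+33\eta^2 .$$

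*In particular, the Transformer of Lemma 1 learns every realizable task of the standard case in context from $O((\mathcal C+\log(2/\delta))/\epsilon)$ demonstrations.*

**Comparison with the Earlier Bound.** The bound of YLW is $\max_iN_{\mathcal A_i}(\delta/k,\epsilon/c_k)$, where $N_{\mathcal A_i}$ is the sample complexity of step $i$ and $c_k=\max_j2^{k-j+1}a_j^2$. For fixed features of rank at least two and arbitrary input distributions, accuracy $\epsilon'$ on one step costs $\Omega(1/\epsilon')$ samples, because an input of probability $\Theta(\epsilon')$ may go unseen. Their bound is then $\Omega(c_k/\epsilon)$.

Taking every $n_i=0$ in Definition 1 already gives $\mathcal C\le6c_k\max_iF_i^2w_i(0)^2$. Other choices can be exponentially better. The second row of the table uses $n_i=\lceil a_i^{2/(1+2\beta)}\rceil$, and the last uses $n_i=K$.

**Theoretical / Practical Implications.** Instability calls for precise demonstrations, but not always for many of them. Rounding every state to precision $\rho$ gives $\eta_i\le(1+\ell_i)\rho$. For bounded $\ell_i$ and $d_i$, Algorithm 1 therefore needs only $O(k+\log(1/\epsilon))$ bits per coordinate. The bound also suggests a design rule: steps followed by large gain should use features with rapidly decaying widths.

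## 4 Hardness of Learning Long Chains

In this section $\epsilon\le1/64$ and $\delta\le1/8$. The sample lower bounds apply to all learners, even those that see every intermediate state exactly.

### 4.1 Lower Bound

Let $\varphi$ be any bounded Lipschitz feature map on a box $\mathcal U$. Let $\ell\ge2$, and let $B$ satisfy $Bw_\varphi(1)\ge1$. Such a $B$ exists whenever the kernel has rank at least two.

In the *residual task* $\mathcal P_{\rm res}$, each step reads its own part of the input and updates a running value. Put $\rho=kB\operatorname{Lip}(\varphi)$. For $i<k$, the states are $z=(u_1,\dots,u_k,s)\in(\rho\,\mathcal U)^k\times[-1,1]$, and $\mathcal Z_k=[-1,1]$. Set

$$\phi_i(z)=\varphi(u_i/\rho),\qquad g_i(z)=(u_1,\dots,u_k,\ell s)\ \ (i<k),\qquad g_k(z)=\ell s .$$

Each $\mathcal W_i$ is the Frobenius ball of radius $B$. The task consists of all realizable distributions.

**Theorem 4** (Optimality for Every Kernel). *With universal constants,*

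$$N^*(\mathcal P_{\rm res},\epsilon,\delta)=\Theta\Big(\frac{\mathcal C+\log(1/\delta)}{\epsilon}\Big),\qquad \mathcal C=\Theta\Big(\sum_{j=0}^{k-1}D_\varphi(B\ell^{\,j})\Big).$$

The costs of the steps thus add up. Next we drop the residual connection. For a Lipschitz feature map $\phi$ on $[-1,1]^d$, the *plain task* $\mathcal P_k(\phi,B)$ consists of all realizable distributions of the standard case with $\phi_i=\phi$, states in $[-1,1]^d$, and answers in $[-1,1]$.

**Corollary 5** (When Long Chains Are Learnable). *Suppose $2z[1]=\langle v,\phi(z)\rangle$ for some $v$ with $\|v\|\le B$. For fixed $\epsilon$ and $\delta$, the sample complexity of $\mathcal P_k(\phi,B)$ is polynomial in $k$ if and only if*

$$w_\phi(n)\le C\exp(-cn^\alpha)\quad\text{for some }C,c,\alpha>0\text{ and all }n .$$

*In that case a Transformer of size $\operatorname{poly}(k,1/\epsilon,\log(1/\delta))$ learns the task in context.*

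The gain $a_i$ is a property of the hypothesis classes. One might hope to replace it by the amplification of the target chain, which can be much smaller. For efficient learners and general Lipschitz features, this is impossible.

**Proposition 6** (A Stable Target Is Not Enough). *Assume that trapdoor permutations of $\{\pm1\}^n$ exist. Consider realizable distributions of the standard case with $d_i\le d$ and polynomial-time kernels, which are given to the learner. Suppose that $B$, $\sup\|\phi_i\|$, $\operatorname{Lip}(\phi_i)$ and every $\operatorname{Lip}(f_j\circ\cdots\circ f_i)$ are $O(\sqrt d)$. No algorithm learns all of these in time $\operatorname{poly}(k,d,1/\epsilon,1/\delta)$.*

### 4.2 Illustrative Example: The Softmax Kernel

Softmax attention is associated with the kernel $e^{\langle z,z'\rangle}$. Its features are $\phi_{\exp}(z)=(z^\alpha/\sqrt{\alpha!})_{\alpha\in\mathbb N^d}$. The step class contains chaotic quadratic maps, so exponential amplification does occur.

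**Theorem 7** (Learning Softmax Chains). *Fix $d\ge4$, $B\ge5\sqrt d$ and $\delta$. There are $c,C>0$ such that, for all large $k$,*

$$\frac c\epsilon\Big(\frac k{\log k}\Big)^{d+1}\ \le\ N^*\big(\mathcal P_k(\phi_{\exp},B),\epsilon,\delta\big)\ \le\ \frac {Ck}\epsilon\Big(\frac k{\log k}\Big)^{d}.$$

*The upper bound holds for every $d\ge1$ and is achieved by the Transformer of Lemma 1.*

Each single step has dimension $O((k/\log k)^d)$ at its gain. Hence, even in the original model, a long chain costs almost $k$ times as much as its hardest step.

## 5 Conclusion and Discussion

The cost of compounding error depends on how quickly the features can be approximated by subspaces. This extends the learnability theorem of YLW to growing $k$ and identifies the kernels for which the extension is polynomial.

As in YLW, the Transformer is constructed in exact arithmetic, and we do not show that training finds it. It also uses multiplication and division, which theirs does not need. We report no experiments. The factor $\log k$ in Theorem 7 and the matching lower bounds for $d\le3$ are left open.

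## A Proofs

### A.1 Lemma 1: Expressiveness of Transformers

Fix $i$ and $t$. Write $x_j=\phi_i(z^{(j)}_{i-1})$, $y_j=z_i^{(j)}-g_i(z_{i-1}^{(j)})$ and $S=\sum_{j\le t}x_jx_j^*$.

By realizability, $y_j=W^\circ x_j$ for some $W^\circ\in\mathcal W_i$. The unconstrained ridge solution is $W^\circ S(S+\lambda_iI)^{-1}$. Its operator and Frobenius norms are at most those of $W^\circ$, so it is also the constrained solution. Therefore

$$h_i^{(t)}(z)=g_i(z)+\sum_{j\le t}\alpha_j\kappa_i(z_{i-1}^{(j)},z),\qquad (K+\lambda_iI)\alpha=y,$$

where $K$ is the $t\times t$ Gram matrix.

For each output coordinate, start from $\alpha=0$ and $r=p=y$, and iterate

$$q=(K+\lambda_iI)p,\quad b=\frac{r^\top r}{p^\top q},\quad \alpha'=\alpha+bp,\quad r'=r-bq,\quad p'=r'+\frac{r'^\top r'}{r^\top r}\,p .$$

This is the conjugate gradient method, which solves a positive definite $t\times t$ system exactly within $t$ iterations (Hestenes & Stiefel, 1952). By the convention $a/0=0$, further iterations leave the solution unchanged.

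Token $j$ stores the $j$-th entry of each vector, multiplied by the mask

$$\mathbf 1[j\le t]=\operatorname{ReLU}(t+1-j)-\operatorname{ReLU}(t-j).$$

The product $Kp$ is one attention layer with $\sigma=\kappa_i$. An inner product is a token-wise product followed by a layer with $\sigma=1$. All other operations are token-wise. One iteration thus takes $O(1)$ layers and $O(d_i)$ scratch coordinates, for all output coordinates together.

One more layer with $\sigma=\kappa_i$ evaluates $h_i^{(t)}$ at the query's current predicted state, and ReLUs apply $\Pi_i$. We repeat this for $i=1,\dots,k$, reusing the scratch space. To compute $\bar h$, we also loop over $t$ and keep a running sum. ∎

**Gradient descent needs exponential depth.** Take $k\ge2$, $\phi_i(z)=z$ on $[-1,1]$, and $B=2$, so that $\mathcal C\le k$. Let the input be a point mass at $a\in[2^{-k},1]$. Let $z_1=2^{-k}$, and let every later step double the state. The answer is $1/2$.

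Run $T$ gradient iterations per step from zero, with step sizes independent of the data. The composed prediction is $q(a^2)/2$, where $q$ is a polynomial of degree at most $T$ with $q(0)=0$. Error at most $1/16$ for every $a$ forces $|q-1|\le1/2$ on $[4^{-k},1]$.

Let $M=\max_{[0,1]}|q|$. Markov's polynomial inequality gives $|q'|\le2T^2M$ on $[0,1]$. If $T\le2^k/3$, then $|q|\le2M/9$ on $[0,4^{-k}]$. It follows that $M\le3/2$ and $|q(4^{-k})|\le1/3$, a contradiction.

### A.2 Lemma 2: Few Large Errors

Drop the index $i$ and use $x_j,y_j$ as above. Define

$$A_j=\lambda I+\sum_{l\ne j}x_lx_l^*,\qquad \tau_j=\langle x_j,A_j^{-1}x_j\rangle,\qquad E=\{j:\tau_j>1\}.$$

**The size of $E$.** Let $S_E=\sum_{j\in E}x_jx_j^*$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. For $j\in E$, deleting the points outside $E$ from $A_j$ changes $\tau_j$ to some $\tau_j'\ge\tau_j>1$. By the Sherman–Morrison formula,

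$$\langle x_j,(S_E+\lambda I)^{-1}x_j\rangle=\frac{\tau_j'}{1+\tau_j'}>\frac12 .$$

Since $\omega>w(n)$, some subspace $V$ of dimension at most $n$ lies within distance $\omega$ of every $x_j$. The variational characterization of eigenvalues gives

$$\sum_{l>n}\mu_l\le\sum_{j\in E}\operatorname{dist}(x_j,V)^2\le|E|\omega^2 .$$

Summing over $j\in E$ and using $\lambda=4\omega^2$,

$$\frac{|E|}2\le\sum_l\frac{\mu_l}{\mu_l+\lambda}\le n+\frac{|E|\omega^2}{\lambda}=n+\frac{|E|}4 .$$

Thus $|E|\le4n$.

**The error outside $E$.** Let $J$ be the ridge objective on all $t$ points, and let $\hat W$ be its minimizer over $\mathcal W$. Put $r_j=\hat Wx_j-y_j$. Comparison with the weights of $f$ gives

$$\sum_j\|r_j\|^2\le J(\hat W)\le t\eta^2+\lambda F^2. \tag{2}$$

Let $J_j$ be the objective without point $j$, and let $\hat W+U$ be its minimizer. First-order optimality over the convex set $\mathcal W$ gives

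$$0\le\langle\nabla J(\hat W),U\rangle=\langle\nabla J_j(\hat W),U\rangle+2\langle r_j,Ux_j\rangle,$$

$$0\ge\langle\nabla J_j(\hat W+U),U\rangle=\langle\nabla J_j(\hat W),U\rangle+2\|UA_j^{1/2}\|_F^2 .$$

Hence $\|UA_j^{1/2}\|_F^2\le\|r_j\|\,\|Ux_j\|$. We also have $\|Ux_j\|^2\le\tau_j\|UA_j^{1/2}\|_F^2$, so $\|Ux_j\|\le\tau_j\|r_j\|$.

For $j\notin E$, the leave-one-out residual $r_j+Ux_j$ therefore has norm at most $2\|r_j\|$. Squaring, summing and applying (2) proves the lemma. ∎

### A.3 Theorem 3: Learnability of Long Chains

**A leave-one-out bound for the chain.** For any $h_i\in\mathcal H_i$, put $\hat z_0=z_0$ and $\hat z_i=\Pi_ih_i(\hat z_{i-1})$. Clipping is nonexpansive and fixes $z_i$, so

$$\|\hat z_i-z_i\|\le\ell_i\|\hat z_{i-1}-z_{i-1}\|+\|h_i(z_{i-1})-z_i\| .$$

It follows that $\|\hat z_k-z_k\|\le\sum_ia_i\|h_i(z_{i-1})-z_i\|$.

Take $t$ demonstrations, and let $h^{-j}$ be the composed predictor fitted without the $j$-th. At most $4\sum_in_i$ indices belong to $\bigcup_iE_i$, and each has loss at most $4$. For the other indices, Minkowski's inequality, Lemma 2 and (1) bound the square root of the total loss by

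$$\sum_ia_i\big(4F_i\omega_i+2\sqrt t\,\eta_i\big)\le4\sum_ia_iF_iw_i(n_i)+4+2\sqrt t\,\eta .$$

Using $(a+b+c)^2\le3(a^2+b^2+c^2)$, we obtain

$$\sum_{j\le t}\|h^{-j}(z_0^{(j)})-z_k^{(j)}\|^2\le48(\mathcal C+1)+12t\eta^2. \tag{3}$$

The fitted predictor is symmetric in its data. Taking expectations with $t=N+1$ proves the first claim.

**High probability.** We use the forward and backward argument of Aden-Ali et al. (2023). For $m\le t<2m$, let

$$L_t=\tfrac14\|h^{(t)}(z_0^{(t+1)})-z_k^{(t+1)}\|^2\in[0,1].$$

Let $\mathcal G_t$ be generated by the unordered collection of the first $t+1$ demonstrations and the ordered list of the later ones. Every $L_s$ with $s>t$ is $\mathcal G_t$-measurable. By (3) and exchangeability,

$$\mathbb E[L_t\mid\mathcal G_t]\le\mu:=12(\mathcal C+1)/m+3\eta^2 .$$

On $[0,1]$ we have $e^x\le1+(e-1)x$. Conditioning successively on $\mathcal G_m,\mathcal G_{m+1},\dots$ gives $\mathbb E\exp(\sum_tL_t)\le\exp((e-1)m\mu)$. So with probability at least $1-\delta/2$,

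$$\sum_tL_t\le(e-1)m\mu+\log(2/\delta).$$

Given the first $t$ demonstrations, $L_t$ has mean $\operatorname{err}(h^{(t)})/4$. Put $c=1-1/e$, so that $e^{-x}\le1-cx$ on $[0,1]$. Then $\exp\big(\sum_t(c\operatorname{err}(h^{(t)})/4-L_t)\big)$ has mean at most $1$. So with probability at least $1-\delta/2$,

$$\frac c4\sum_t\operatorname{err}(h^{(t)})\le\sum_tL_t+\log(2/\delta).$$

On both events, convexity of the loss yields

$$\operatorname{err}(\bar h)\le4e\mu+\frac{8\log(2/\delta)}{cm}\le\frac{261(\mathcal C+1)+26\log(2/\delta)}N+33\eta^2 .$$

Since $1+\log2\le\log6$, the second claim follows. Lemma 1 gives the statement about Transformers. ∎

### A.4 Theorem 4: Lower Bound

We need two lemmas. The first is the usual rare-input argument, with a hypothesis that keeps the intermediate steps from revealing anything about other inputs.

**Lemma 8.** *Let $M\ge1$. Suppose there are inputs $x_0,\dots,x_M$ and chains indexed by $\sigma\in\{\pm1\}^M$ with the following properties. The demonstration from $x_0$ does not depend on $\sigma$. For $a\ge1$, the demonstration from $x_a$ depends only on $\sigma_a$ and ends in $\sigma_a/2$. If $\mathcal P$ contains these chains under every distribution on these inputs, then*

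$$N^*(\mathcal P,\epsilon,\delta)=\Omega\big((M+\log(1/\delta))/\epsilon\big).$$

*Proof.* Draw $\sigma$ uniformly. Condition on the sample and the learner's randomness. At each unseen $x_a$, the prediction has the wrong sign with probability $1/2$, independently, and then has loss at least $1/4$.

Give mass $64\epsilon/M$ to each of $x_1,\dots,x_M$ and the rest to $x_0$. Suppose $N\le M/(256\epsilon)$. By Markov's inequality, at least $M/2$ of these inputs are unseen with probability at least $1/2$. Hence at least $M/4$ signs are wrong with probability at least $1/4>\delta$, and the error is then at least $4\epsilon$.

Alternatively, give mass $8\epsilon$ to $x_1$ and the rest to $x_0$. The error is at least $2\epsilon$ with probability at least $\frac12(1-8\epsilon)^N\ge\frac12e^{-16\epsilon N}$. This forces $N\ge\log(1/(2\delta))/(16\epsilon)$. ∎

For a bounded feature map $\varphi$ with widths $w$, let $n(A)$ be the largest integer $n\ge0$ with $n\le A^2w(n)^2$. Using $n(A)+1$ in Definition 1 gives

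$$D_\varphi(A)\le2n(A)+2. \tag{4}$$

**Lemma 9.** *There are a base point $u_0$ and a set $U$ of at least $n(A)/2$ other points with the following property. For every $\sigma\in\{\pm1\}^U$, some $v$ with $\|v\|\le B$ satisfies*

$$\langle v,\varphi(u_0)\rangle=0,\qquad \langle v,\varphi(u)\rangle=\frac{B\sigma_u}{2A}\quad(u\in U).$$

*Proof.* We may assume $n=n(A)\ge1$. Then $w(n)\ge\sqrt n/A>0$. So the supremum of the volume spanned by $n+1$ feature vectors is positive and finite. Choose $u_0,\dots,u_n$ attaining at least $1/\sqrt2$ of it.

Each $\varphi(u_j)$ is at distance at least $w(n)/\sqrt2$ from the span of the other $n$. Otherwise, replacing it by a nearly farthest feature vector would exceed the supremum. The dual basis $v_0,\dots,v_n$ therefore satisfies $\|v_j\|^2\le2A^2/n$.

For uniform signs, $\mathbb E\|\sum_{j=1}^n\sigma_jv_j\|^2\le2A^2$. Thus more than $2^{n-1}$ sign vectors give norm at most $2A$. By the Sauer–Shelah lemma, a family that shatters no set of size at least $n/2$ has at most $\sum_{j<n/2}\binom nj\le2^{n-1}$ members. So these sign vectors shatter some set $U$ of size at least $n/2$.

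Extend any pattern on $U$ to such a sign vector, and take $v=\frac B{2A}\sum_{j=1}^n\sigma_jv_j$. ∎

**Proof of Theorem 4.** Put $A_i=B\ell^{k-i}$ and $\Sigma=\sum_iD_\varphi(A_i)$.

*The upper bound.* The maps $\phi_i$ have the same widths as $\varphi$. We may take $\ell_i=\ell+1/k$, so that $\ell^{k-i}\le a_i\le2\ell^{k-i}$. Cauchy–Schwarz gives $(\sum_ib_i)^2\le\sum_i2^ib_i^2$. Since $\ell\ge2$,

$$\mathcal C\le\sum_iD_\varphi\big(2^{i/2}a_iB\big)\le\sum_iD_\varphi\big(2\sqrt2\,A_{\lceil i/2\rceil}\big)\le16\,\Sigma .$$

Also $\mathcal C\ge\Sigma$, because $(\sum_ib_i)^2\ge\sum_ib_i^2$ for nonnegative $b_i$. Thus $\mathcal C=\Theta(\Sigma)$, and Theorem 3 gives the upper bound on $N^*$.

*The lower bound.* Apply Lemma 9 with $A=A_i$ to obtain a base point and a set $U_i$ for each step. Since $Bw_\varphi(1)\ge1$, we have $n(A_i)\ge1$. Then (4) gives $|U_i|\ge D_\varphi(A_i)/8$.

Let $x_0$ have $s=0$ and, in each slot, the corresponding base point scaled by $\rho$. For $u\in U_i$, let $x_{i,u}$ be $x_0$ with slot $i$ changed to $\rho u$. Given signs $\sigma_{i,u}$, let $W_i$ have the vector of Lemma 9 in the row for $s$ and zeros elsewhere.

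From $x_0$, the value $s$ stays zero. From $x_{i,u}$, it stays zero before step $i$ and becomes $\sigma_{i,u}\ell^{-(k-i)}/2$ at step $i$. Each later step reads its base point, so it only multiplies $s$ by $\ell$. The answer is $\sigma_{i,u}/2$, and no other sign affects the demonstration. Lemma 8 applies with $M\ge\Sigma/8$. ∎

### A.5 Corollary 5: When Long Chains Are Learnable

Let $\ell=B\operatorname{Lip}(\phi)$, which is at least $2$ by hypothesis. Taking all $n_i=n$ gives

$$\mathcal C\le kn+\big(kB\sqrt d\,\ell^kw_\phi(n)\big)^2. \tag{5}$$

Under the stated decay, some $n=O(k^{1/\alpha})$ makes the second term at most $1$. Theorem 3 and Lemma 1 then give polynomial sample size and Transformer size.

For the converse, let $k\ge2$ and apply Lemma 9 with $A=B2^{k-1}$. Let the first step write $\langle v,\phi(z_0)\rangle$ in the first coordinate and zeros elsewhere. On $U$ this value is $\pm2^{-k}$. Let each later step double that coordinate. Lemma 8 gives $N^*=\Omega(n(B2^{k-1}))$.

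If $N^*$ is polynomial, then $n(B2^{k-1})\le C'k^b$ for some $C',b>0$. Given a large $n$, take the largest $k$ with $C'k^b<n$. Then $w_\phi(n)<\sqrt n\,2^{1-k}/B$ and $k+1\ge(n/C')^{1/b}$. This is the stated decay with $\alpha=1/b$. ∎

### A.6 Proposition 6: A Stable Target Is Not Enough

Let $\pi$ be a trapdoor permutation of $\{\pm1\}^n$. Write its trapdoor as a sign vector $\theta$. Let $\operatorname{Inv}$ be a polynomial-time map into $\{\pm1\}^n$ with $\operatorname{Inv}(\cdot,\theta)=\pi^{-1}$.

Put $\mu(v)=\min_j|v[j]|$ and $\operatorname{sgn}0=1$. For any $G$ with values of norm at most $1$, the map $v\mapsto\mu(v)G(\operatorname{sgn}v)$ is $1$-Lipschitz from the sup norm. This is clear within an orthant, and across orthants we have $\mu(v)+\mu(v')\le\|v-v'\|_\infty$. Define

$$\tau(x)=\mu(x)\,\pi^{-1}(\operatorname{sgn}x),\qquad I(x,r)=\mu(x,r)\operatorname{Inv}(\operatorname{sgn}x,\operatorname{sgn}r),$$

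$$\Delta_c(x,s)=\min\{c\mu(x),\ \|s-c\tau(x)\|_\infty\}.$$

The map $\Delta_c$ can be computed without $\theta$. If $\pi(\operatorname{sgn}s)=\operatorname{sgn}x$, then $\tau(x)=\mu(x)\operatorname{sgn}s$. Otherwise $\Delta_c=c\mu(x)$.

**The chain.** States are triples $(x,s,r)$ in $[-1,1]^d$. The first step is $x\mapsto(x,2^{-n}\tau(x),0)$. It is linear in the features $(x,\mu(x)e_{\operatorname{sgn}x})$, where the $e_b$ are orthonormal. Its weights have Frobenius norm $O(\sqrt n)$, and its kernel is easy to evaluate.

For $c=2^{-n},2^{1-n},\dots,\frac12$, apply the following two steps, where $[\cdot]$ clips each coordinate to $[-c\mu(x),c\mu(x)]$:

$$(x,s,r)\mapsto\big(x,\ s,\ \Delta_c(x,s)\,\theta\big),\qquad (x,s,r)\mapsto\big(x,\ 2\big[[s]+2I(x,r)\big],\ 0\big).$$

The first has features $(x,s,\Delta_c)$, so $\theta$ appears only in its weights. The second is its own feature map. A last step outputs the coordinate $s[b]$, for a chosen $b$. All feature norms, weight norms and one-step Lipschitz constants are $O(\sqrt d)$.

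**Stability.** After the first step of a pair, $I(x,r)=\Delta_c\,\pi^{-1}(\operatorname{sgn}x)$. Moreover $\|[s]-c\tau(x)\|_\infty\le2\Delta_c$. The second step therefore pushes every coordinate to the correct endpoint. So the pair maps *every* state $(x,s,r)$ to $(x,2c\tau(x),0)$.

Consequently, a segment that contains the first step or a whole pair outputs either $(x,c'\tau(x),0)$ with $c'\le1$, or $\tau(x)[b]$. Any other segment has at most two steps. All segments are thus $O(1)$-Lipschitz in the sup norm, and $O(\sqrt d)$-Lipschitz in the Euclidean norm.

**Reduction.** Choose $y\in\{\pm1\}^n$ uniformly and set $x=\pi(y)$. The intermediate states are $(x,cy,0)$ and the answer is $y[b]$. So demonstrations can be sampled without $\theta$.

Run the learner for each $b$ with $\epsilon=\delta\le1/(4n)$. On a fresh uniform $x$, the signs of the $n$ predictions equal $\pi^{-1}(x)$ with probability at least $1/2$. A polynomial-time learner would thus invert $\pi$. ∎

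### A.7 Theorem 7: Learning Softmax Chains

Constants in this proof may depend on $d$ and $B$.

**Upper bound.** There are at most $p^d$ monomials of degree less than $p$. Projecting onto them gives

$$w_{\phi_{\exp}}(p^d)^2\le\sum_{j\ge p}\frac{d^j}{j!}\le \frac{e^dd^p}{p!}.$$

For $p=\lceil C'k/\log k\rceil$ with $C'$ large, the second term of (5) is at most $1$. Hence $\mathcal C=O(k(k/\log k)^d)$, and Theorem 3 applies.

**Lower bound.** We split $p^{d+1}$ inputs into $p$ colors. The colors take turns. In its turn, a color is spread over the cube and receives tiny signs, while all other colors lie in a hyperplane. At the end the signs are amplified.

*Allowed steps.* A polynomial $\sum_\alpha c_\alpha z^\alpha$ of degree $q$ has a weight vector of norm

$$\Big(\sum_\alpha\alpha!\,c_\alpha^2\Big)^{1/2}\le\sqrt{q!}\,\sum_\alpha|c_\alpha|. \tag{6}$$

Since $B\ge5\sqrt d$, a step is allowed if each output coordinate has weight norm at most $5$. This includes all quadratics with $\sum|c_\alpha|\le3$. Each assignment below is one step and leaves the other coordinates unchanged.

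*Inputs.* Let $p=2^r$ with $r\ge1$, and let $T_m$ be the Chebyshev polynomial of degree $m$. Let $X$ be the set of $p^{d+1}$ roots of $T_{p^{d+1}}$. For $t\in X$, put $t_j=T_{p^j}(t)$ for $0\le j\le d$. Then $t_{j+1}=T_p(t_j)$, and $t_j$ is a root of $T_{p^{d+1-j}}$. Call $t_d$ the *color* of $t$.

Name the first four coordinates $(t,s,u,v)$. The inputs are $(t,0,\dots,0)$ for $t\in X$.

*Selecting a color.* For a root $c$ of $T_p$, let

$$\chi_c(y)=\prod_{l=0}^{r-1}\frac{T_{2^l}(y)+T_{2^l}(c)}2 .$$

Iterating $T_2(a)-T_2(b)=2(a-b)(a+b)$ gives $T_p(y)=p^2(y-c)\chi_c(y)$. So $\chi_c$ vanishes at every other color. Its value $\beta=\chi_c(c)=T_p'(c)/p^2$ satisfies $|\beta|\ge1/p$, because $|T_p'(c)|=p/\sqrt{1-c^2}$.

We use two routines, each of $O(r)$ allowed steps.

- $\operatorname{load}(j)$ sets $u\leftarrow t$ and then applies $u\leftarrow2u^2-1$ exactly $rj$ times. It leaves $u=t_j$.
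- $\operatorname{mask}(j)$ runs $\operatorname{load}(d)$ and sets $v\leftarrow1$. For $l=0,\dots,r-1$, it applies $v\leftarrow v(u+T_{2^l}(c))/2$ and $u\leftarrow2u^2-1$. Finally it runs $\operatorname{load}(j)$ and sets $v\leftarrow uv$. It leaves $v=\chi_c(t_d)\,t_j$.

*The phase of color $c$.* Given signs $(\sigma_t)_{t\in X}$, run the following once for each color. The polynomial $Q_c$ and the number $\gamma>0$ are specified below.

1. Run $\operatorname{mask}(1)$ and set $s\leftarrow s+v/2$.
2. For $j=4,\dots,d-1$, run $\operatorname{load}(j)$ and set $z[j+1]\leftarrow u$. Then run $\operatorname{mask}(3)$ and $\operatorname{load}(2)$.
3. Set $s\leftarrow s+\gamma Q_c(z)$.
4. Run $\operatorname{mask}(1)$ and set $s\leftarrow s-v/2$.

We show by induction over the phases that this phase changes $s$ from $0$ to $\gamma\sigma_t$ on inputs of color $c$, and leaves $s$ unchanged on all other inputs.

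After item 2, an input of another color has $z[4]=0$. An input of color $c$ is at the state

$$(t_0,\ \beta t_1/2,\ t_2,\ \beta t_3,\ t_4,\dots,t_{d-1}).$$

On these states $t_j=\xi_j(z)$, where $\xi_j(z)$ is $z[j+1]$ times a constant of magnitude at most $2p$. For $t$ of color $c$, define

$$Q_t(z)=\frac{\xi_3(z)}{t_3}\ \prod_{j=0}^{d-1}\ \prod_{\substack{y:\ T_p(y)=t_{j+1}\\ y\ne t_j}}\frac{\xi_j(z)-y}{t_j-y},\qquad Q_c=\sum_{t\text{ of color }c}\sigma_tQ_t .$$

The polynomial $Q_t$ equals $1$ at the state of $t$. It vanishes at the states of the other colors, where $\xi_3=0$. For $t'\ne t$ of color $c$, take the largest $j$ with $t'_j\ne t_j$. Then $j\le d-1$ and $T_p(t'_j)=t_{j+1}$, so a factor of $Q_t$ vanishes at the state of $t'$.

Item 3 therefore adds $\gamma\sigma_t$ on color $c$ and zero elsewhere. Item 4 undoes item 1. This completes the induction.

*Parameters.* Put $m=p^{d+1}$. Distinct roots of a Chebyshev polynomial of degree at most $m$ are at least $m^{-2}$ apart. Also $|t_3|\ge1/m$, since $t_3$ is a root of one of even degree. Hence $Q_t$ is a product of at most $dp$ affine factors, each with coefficients of size $p^{O(1)}$. By (6), $Q_c$ has weight norm $e^{O(p\log p)}$.

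The $p$ phases take $k_0=O(p\log p)$ steps in total. We can thus choose a power of two $p=\Theta(k/\log k)$ for which $k_0\le k/2$ and every $Q_c$ has weight norm at most $2^{k/2}$.

Set $\gamma=2^{-(k-k_0)-1}$. Then $\gamma Q_c$ has weight norm at most $1$, so item 3 is allowed. Each of the remaining $k-k_0$ steps doubles $s$, and the last of them outputs the result.

All states stay in $[-1,1]^d$. The demonstration from $t$ depends only on $\sigma_t$ and ends in $\sigma_t/2$. Fix the sign of one input and use that input as $x_0$. Lemma 8 with $M=p^{d+1}-1$ gives the lower bound. ∎
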